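# Edge Hitting Times Identify Almost All Regular Graphs Without Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Affinity-aware graph networks supply a message passing network with hitting times, effective resistances or resistive embeddings. These features are known to separate some nodes that the Weisfeiler-Lehman test cannot. We show that on regular graphs, where that test learns nothing, they almost always reveal the entire graph. For each fixed $d\ge3$, almost every $d$-regular graph is determined among all connected graphs by the unlabeled multiset of pairs of hitting times across its edges, rounded to $O(\log n)$ bits. A network with these features therefore needs no message passing steps. With effective resistances, or with the lengths of the resistive embeddings, one step is enough. Features of bounded radius require $\Omega(\log n)$ steps. The proof rests on a new anti-concentration theorem: on a random regular graph, the only short integer relations among affinity measures are those forced locally by Kirchhoff's law.

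## 1 Introduction

Message passing neural networks (MPNNs) are the standard architecture for learning on graphs, and they have two well-known limitations. Their distinguishing power is bounded by the 1-Weisfeiler-Lehman (1-WL) test [2, 3], which gives the same answer on all $d$-regular graphs with $n$ nodes. In addition, after $T$ steps a node has seen only its $T$-hop neighborhood.

Velingker, Sinop, Ktena, Veličković and Gollapudi [1] addressed both limitations with *affinity measures*, which are global random walk statistics attached to nodes and edges. They proved that the resulting networks are strictly stronger than 1-WL by exhibiting a 3-regular graph on eight nodes. They also observed that the features let shallower networks match deeper ones. Two questions remain. How much of what 1-WL misses do affinity measures recover? How many steps can they save?

**Contributions:** We answer both questions for almost all regular graphs of any fixed degree $d\geq 3$. Affinity measures recover the whole graph, and hitting times remove the need for message passing. Write the two hitting times of each edge on a card, erase the node names, and shuffle the cards. We prove that the graph can almost always be rebuilt from the cards in polynomial time, and that no other connected graph has the same cards (Theorem 3.6). With effective resistances, one step suffices. A complementary lower bound shows that either the number of bits of accuracy or the number of steps must be logarithmic (Theorem 3.7).

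The reconstruction rule is simple. The hitting times into a node from its neighbors add up to an integer, so we search for $d$ numbers with an integer sum. The difficulty is to exclude accidental solutions. There are about $n^d$ candidates, so an accident must have probability well below $n^{-d}$. We obtain such bounds, with arbitrarily large exponents, by opening and closing long cycles through the edges in question.

## 2 Related Work

Babai, Erdős and Selkow [4] showed that color refinement identifies almost all graphs, which makes regular graphs the natural test for anything stronger. Bollobás [5] identified the nodes of a random regular graph by their distance profiles. Mossel and Sun [6] showed that its neighborhoods determine it once their radius reaches about $\frac12\log_{d-1}n$. The same radius appears in the guarantees for distance encoding [7] and $K$-hop message passing [8], which distinguish almost all *pairs* of regular graphs. We distinguish almost every regular graph from *every* other connected graph, using two numbers per edge and no propagation. Random node features [9] also provide identifiers, but they give up exact permutation invariance.

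Zhang et al. [10] and Flora et al. [11] compare refinement by all-pairs resistances with other tests in the worst case. Hoskins et al. [12] recover graphs from affinities indexed by known pairs of nodes. Without such labels, even the multiset of all pairwise resistances can fail to determine a graph [13]. Xiang [14] recently proved that another unlabeled invariant, the generalized spectrum, determines the dense random graph $G(n,1/2)$.

Our proof borrows several techniques. Switchings are a classical tool for regular graphs [15], and Bauerschmidt, Huang and Yau [16] combined them with resolvent expansions to prove *concentration* of the Green's function. Decoupling by Cauchy–Schwarz was used for anti-concentration by Costello, Tao and Vu [17]. Choosing the decoupling according to the frequency and Taylor expanding the remainder follows work on subgraph counts in dense random graphs [18, 19]. The new ingredient is a family of switchings whose highest-order joint effect on the Green's function is explicit and can be tuned to any sufficiently small polynomial scale.

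## 3 Affinity Measures on Regular Graphs

Throughout, graphs are simple and unweighted, $d\ge3$ is fixed, $q=d-1$, and $n\to\infty$ with $dn$ even. Let $\Omega_n$ be the set of $d$-regular graphs on $V=\{1,\dots,n\}$. *Almost every* graph means a $1-o(1)$ fraction of $\Omega_n$. An *arc* is an oriented edge, and the *in-star* of $v$ is the set of arcs $(u,v)$.

### 3.1 Hitting Times, Resistances and Embeddings

Let $L$ be the Laplacian of a connected graph in $\Omega_n$, and let $\Gamma=L^\dagger$. The hitting time from $u$ to $v$, the effective resistance and the resistive embedding $\mathbf r_v$ satisfy [1, 20]
$$H_{uv}=dn(\Gamma_{vv}-\Gamma_{uv}),\qquad \mathsf{Res}(u,v)=\Gamma_{uu}+\Gamma_{vv}-2\Gamma_{uv},\qquad \|\mathbf r_v\|^2=\Gamma_{vv}.\tag{1}$$
In any connected graph with $m$ edges, the mean return time to $v$ is $2m/\deg v$. Conditioning on the first step gives
$$\sum_{u\sim v}H_{uv}=2m-\deg v.\tag{2}$$

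We need two standard properties of random regular graphs. Put $c_0=1/(2\log 2d)$.

**Definition 3.1.** A graph in $\Omega_n$ is *typical* if:

- **(T1)** apart from one copy of $d$, all adjacency eigenvalues have modulus at most $q^{0.505}+q^{0.495}$;
- **(T2)** every set $U$ of at most $c_0\log n$ nodes spans at most $|U|$ edges.

The bound in (T1) lies strictly between $2\sqrt q$ and $d$. In particular, typical graphs are connected.

**Lemma 3.2.** *Almost every graph in $\Omega_n$ is typical.*

Proofs not given in the main text are in Appendix A.

### 3.2 Linear Relations among Affinity Measures

By (1), linear combinations of affinity measures have the form $\langle Q,\Gamma\rangle=\sum_{x,y}Q_{xy}\Gamma_{xy}$.

**Definition 3.3.** A *$k$-form* is a symmetric integer matrix $Q$ with $\sum_{x,y}|Q_{xy}|\le k$. Its *support* $X$ is the set of indices of its nonzero rows, so $|X|\le k$. Let $\mathcal H$ be the space of $f\in\mathbb R^V$ such that $Lf$ vanishes at every node within distance $k$ of $X$. We call $Q$ *locally trivial* if $f^TQf=0$ for all $f\in\mathcal H$.

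A locally trivial form can be written as $LY+Y^TL$, where $Y$ depends only on a bounded neighborhood of $X$. Then $\langle Q,\Gamma\rangle=2\operatorname{tr}Y-\frac2n\mathbf 1^TY\mathbf 1$, whatever the rest of the graph looks like. Identity (2) is an example. Our main technical result says that there are no other relations.

**Theorem 3.4.** *Fix $k\ge1$. For almost every $G\in\Omega_n$, every $k$-form $Q$ that is not locally trivial satisfies*
$$\operatorname{dist}\big(dn\langle Q,\Gamma\rangle,\ \mathbb Z\big)>n^{-k-25}.$$

We prove this in Section 4. To apply it, we need to know which forms are locally trivial.

**Lemma 3.5.** *Let $G$ be typical, $n$ large and $k=4d$. None of the following quadratic forms is locally trivial:*

1. *$(f_u-f_v)^2-(f_x-f_y)^2$, for different two-element sets $\{u,v\}$ and $\{x,y\}$;*
2. *$f_u^2-f_v^2$, for $u\ne v$;*
3. *$2\sum_{(u,v)\in S}f_v(f_v-f_u)$, for a nonempty set $S$ of at most $d$ arcs that is not an in-star.*

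### 3.3 Incorporating the Features into MPNNs

A *$T$-step network* encodes its node and edge features, performs $T$ message passing steps, and decodes the sums of its node and edge representations. It *identifies* $G$ if every connected graph with the same output is isomorphic to $G$.

As usual, the encoders and sums can be made injective on any finite collection of inputs [2]. The sums can also record the number of edges, so only finitely many competing graphs matter. A $0$-step network thus sees exactly the multisets of node and edge features.

**Theorem 3.6.** *Fix $d\ge3$, and round all features to the nearest multiple of $\delta=n^{-4d-27}$. Almost every $G\in\Omega_n$ is identified by each of the following:*

- **(a)** *a $0$-step network with the feature $(H_{uv},H_{vu})$ on each arc $(u,v)$;*
- **(b)** *a $1$-step network with the feature $\mathsf{Res}(u,v)$ on each edge;*
- **(c)** *a $1$-step network with the feature $\|\mathbf r_v\|^2$ on each node.*

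*In case (a), $G$ can be reconstructed from the multiset of features in polynomial time.*

*Proof.* Let $G$ be typical and satisfy Theorem 3.4 with $k=4d$. For the form in Lemma 3.5(3), we have $dn\langle Q,\Gamma\rangle=2\sum_{(u,v)\in S}H_{uv}$. Hence, for large $n$:

$(*)$ A nonempty set of at most $d$ arcs whose hitting times sum to within $d\delta$ of an integer is an in-star.

(a) Suppose that a connected graph $G'$ on $n'$ nodes has the same rounded multiset. Both graphs then have $m=dn/2$ edges. There is a bijection from the arcs of $G'$ to those of $G$ that commutes with reversal and changes each hitting time by at most $\delta$.

By (2), the hitting times of all arcs of $G'$ sum to $2m(n'-1)$, so $n'=n$. Take a node of $G'$ of degree at most $d$. By (2) and $(*)$, its in-star maps onto an in-star of $G$, so its degree is exactly $d$. The average degree of $G'$ is $d$, so this applies to every node. We obtain a bijection of nodes that respects the heads of all arcs. By reversal it respects their tails too, so it is an isomorphism.

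To reconstruct $G$, test all $d$-element subsets of the $2m$ rounded numbers. Those whose sum is within $d\delta/2$ of an integer are exactly the in-stars. Make each of them a node, and join two nodes when they contain the two numbers of one edge.

(b) By Lemma 3.5(1), different edges have resistances more than $n^{-4d-25}/(dn)>\delta$ apart, so the rounded values are distinct. After one step, each node holds the values on its edges. In any graph with the same multiset of such lists, each value occurs in exactly two lists, and so belongs to a single edge joining those two nodes. This determines the graph.

(c) By Lemma 3.5(2), the rounded node features are distinct. After one step, each node holds its own value and those of its neighbors. ∎

The feature in (c) is invariant under rotations of the embedding. Sorting the nodes by it gives a canonical labeling of almost every regular graph.

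The word "almost" cannot be removed. The $4\times4$ rook's graph and the Shrikhande graph are nonisomorphic, 6-regular and arc-transitive. By (2), every arc of both graphs has hitting time $15$.

### 3.4 Affinity Measures vs. Local Features

Call a feature *$r$-local* if it depends only on $n$ and on the isomorphism type of the radius-$r$ neighborhood of its node or arc. Counts of small connected substructures and entries of low powers of the adjacency matrix are examples.

**Theorem 3.7.** *For each $d\ge3$ there is $c>0$ such that the following hold with $r=\lfloor c\log n\rfloor$.*

1. *A network with $r$-local features and at most $r$ steps identifies only an $o(1)$ fraction of $\Omega_n$.*
2. *On typical graphs, the features in Theorem 3.6 have $r$-local approximations. Their additive error is $n^{-\Omega(1)}$ for resistances and squared lengths, and $n^{-\Omega(1)}H_{\max}$ for hitting times, where $H_{\max}=\max_{u,v}H_{uv}$.*

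The proof is in Appendix B. The sketches of [1] estimate hitting times with error $O(\epsilon H_{\max})$. By Theorem 3.7, this guarantee alone does not permit identification in $o(\log n)$ steps when $\epsilon=n^{-o(1)}$. The $O(\log n)$ bits of accuracy in Theorem 3.6 are therefore optimal up to a constant factor.

## 4 Anti-Concentration of Affinity Measures

This section proves Theorem 3.4. The idea is as follows. A cycle of length $\ell$ through the support of $Q$ contributes about $q^{-\ell}$ to $\langle Q,\Gamma\rangle$. We place a bounded number of switches along the cycle. A single switch can have a much larger effect, which we cannot control. But the mixed difference over *all* of its switches isolates the contribution of the cycle. Varying $\ell$ then gives cancellation in the characteristic function at every frequency that we need.

Fix $k$. Implicit constants may depend on $d$ and $k$, and $n$ is large. Put
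$$R=\lfloor c_1\log n\rfloor,\qquad s=\lfloor R/4\rfloor,\qquad \eta=q^{-s},\qquad \kappa=\frac{q}{q^2-1}.$$
Here $c_1>0$ is small enough that $(k+1)(2dR+1)\le c_0\log n$ and $R\le\frac1{10}\log_qn$. Thus $\eta=n^{-\Theta(1)}$.

### 4.1 Non-Backtracking Walks

In this section and its proofs, *walk* always means non-backtracking walk. Let $A_t(x,y)$ count the walks of length $t$ from $x$ to $y$. Let $\mathsf B$ be the matrix indexed by arcs with $\mathsf B(e,e')=1$ if $e'$ can follow $e$ in a walk, and $0$ otherwise.

**Lemma 4.1.** *In a typical graph:*

1. *On vectors of mean zero, $\mathsf B^t$ and $A_t$ have norm $O(q^{0.51t})$.*
2. *For every $r\ge0$,*
$$\Gamma_{xy}=\kappa\sum_{t=0}^{r}q^{-t}A_t(x,y)+O\Big(q^{-0.49r}+\frac{r+1}n\Big).$$
3. *Every ball of radius $R$ contains at most one cycle, and $A_t(x,y)\le2$ for $t\le R$.*

In particular, the entries of $\Gamma$ are bounded, and
$$\mathsf B^t(e,e')=\big(1+O(1/n)\big)\frac{q^t}{dn}\qquad\text{for }t\ge5\log_qn.\tag{3}$$

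Given a form with support $X$, call an arc *free* if no walk of length at most $2R$ that starts with this arc ends in $X$.

**Lemma 4.2.** *There is $c_2=c_2(d,k)>0$ with the following property. If $G$ is typical and the $k$-form $Q$ is not locally trivial, then there are free arcs $e,e'$, possibly equal, whose tails $v,v'$ satisfy*
$$|\gamma|\ge c_2,\qquad\text{where }\gamma=(\Gamma Q\Gamma)_{vv'}.$$

Until Section 4.5, fix a typical graph $G$ and such $Q,e,e'$.

### 4.2 Necklaces of Switches

Consider the integers $\ell$ with
$$20\log_qn\le\ell\le(k+27)\log_qn.\tag{4}$$
For each one, put $j=j(\ell)=\lfloor(\ell+1)/(s+1)\rfloor-1$. Fix integers $s_0,\dots,s_j$, as equal as possible, with sum $\ell-j$. Then $100\le j=O(1)$ and $s\le s_i\le1.05s$.

A *necklace of length $\ell$* consists of $j+1$ segments and $j$ switches.

- *Segment* $i$ is a walk of length $s_i$ from a node $b_i$ to a node $a_{i+1}$. Segment $0$ starts with $e$, and the reverse of segment $j$ starts with $e'$.
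- *Switch* $i$, for $1\le i\le j$, has four *ports* $a_i,b_i,a_i',b_i'$ and is in one of two states. If it is *closed*, its edges are $a_ib_i$ and $a_i'b_i'$. If it is *open*, its edges are $a_ia_i'$ and $b_ib_i'$.
- The edges of each switch belong to the graph. Extending a segment by the switch edge at either end does not backtrack.

To *flip* a switch is to replace its two edges by those of the other state. The *partner* of a port is the other end of its current switch edge.

The segments and switch edges join up into walks, which we call *pieces*. Each spare arc $(a_i',b_i')$ of a closed switch counts as a separate piece. The two ends prescribed by $e$ and $e'$ are called *anchored*.

Suppose that $h\ge1$ switches are open. There are $j-h$ spare arcs. The other $h+1$ pieces have $\ell+h$ arcs in total, and $h-1$ of them are unanchored. So in *any* $d$-regular graph containing $e$ and $e'$, the number of necklaces in this state is
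$$q^{(\ell+h)-(h+1)}(dn)^{(h-1)+(j-h)}=q^{\ell-1}(dn)^{j-1}.\tag{5}$$
If all switches are closed, there are $j$ spare arcs and one piece of length $\ell$, anchored at both ends. By (3), the count in a typical graph is then (5) times $1+O(1/n)$.

A *system* is a list of $K=\lceil\log^2n\rceil$ necklaces of each length in (4). It has $N=O(\log^3n)$ switches. Let $Z$ be the product of (5) over its necklaces.

Two ports are *linked* if they lie on the same piece at most $1.1s$ steps apart. This includes a port and itself. A port is *linked to $X$* if it lies at most $1.1s$ steps from an anchored end of its piece. These notions refer to positions in the system, so they depend only on the states of the switches. A system is *admissible* if:

- **(S1)** no port is within distance $3s/4$ of a cycle of length at most $3s$;
- **(S2)** unlinked ports are at distance greater than $3s/2$ from each other, and ports not linked to $X$ are at distance greater than $3s/2$ from $X$.

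**Lemma 4.3.** *For each of the $2^N$ assignments of states, $G$ has $(1+o(1))Z$ admissible systems. The error term is uniform in $G,Q,e,e'$ and the states.*

Admissibility has the following consequence.

**(U)** The only walk of length at most $3s/2$ between linked ports is the stretch of their piece.

Indeed, the union of two such walks would contain a cycle of length at most $3s$. Every node of that cycle would be within distance $3s/4$ of one of the two ports, contradicting (S1).

By (U) and (S2), all ports are distinct nodes. Moreover, no interior node of a segment is a port. Such a port would be linked to a port $p$ at an end of the segment, and joined to $p$ by a nontrivial proper part of the segment. But the stretch from $p$ to a linked port is trivial, starts with the switch edge at $p$, or contains the whole segment. This contradicts (U).

A flip adds edges only between ports on different pieces, and these are nonadjacent by (S2). So flipping any set of switches gives a graph in $\Omega_n$, in which the same segments and ports form a system with the new states.

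### 4.3 The Effect of Flipping Switches

Fix an admissible system. For $\xi\in\{0,1\}^N$, let $G_\xi$ be obtained by flipping the switches with $\xi_i=1$. Put $F(\xi)=\langle Q,\Gamma(G_\xi)\rangle$.

Call a sequence of switches *$\ell$-complete* if, for each position $1,\dots,j(\ell)$, it contains a switch in that position of some necklace of length $\ell$.

**Lemma 4.4.** *There is an absolutely convergent expansion*
$$F(\xi)=F(0)+\sum_{r\ge1}\ \sum_{i_1,\dots,i_r}w(i_1,\dots,i_r)\,\xi_{i_1}\cdots\xi_{i_r}\tag{6}$$
*and a constant $C$ such that, for every $\ell$ in (4) and $j=j(\ell)$:*

1. *The two sequences that list the switches of one necklace of length $\ell$, forwards or backwards, have the same weight $\pm\gamma\kappa^{-1}q^{-\ell}+O(q^{-\ell}\eta^{0.4})$.*
2. *Every other $\ell$-complete sequence with $r=j$ has weight $O(q^{-\ell}\eta^{0.4})$.*
3. *Every $\ell$-complete sequence with $r>j$ has $|w|\le C^rq^{-\ell}\eta^{r-j}$.*

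*Proof.* **Entries of $\Gamma$.** Let $O_i$ be the set of ports of switch $i$, and let $O$ be the set of all ports. Let $\sigma_i$ be the permutation matrix on $O_i$ that exchanges current partners. Let $\tau_i$ be the one that exchanges partners after a flip. Define
$$\Delta_i=\kappa(I+\sigma_i/q),\qquad \alpha_i=(I+\sigma_i/q)\mathbf 1_{a_i},\qquad \beta_i=(I+\sigma_i/q)\mathbf 1_{b_i}.$$
We claim that, up to errors $O(\eta^{3/2})$, the following hold within each necklace:
$$\begin{aligned}
\Gamma[O_i,O_i]&=\Delta_i,& \Gamma[O_i,O_{i+1}]&=\kappa q^{-s_i}\beta_i\alpha_{i+1}^T,\\
\Gamma[X,O_1]&=q^{-s_0}\Gamma[X,v]\,\alpha_1^T,\qquad& \Gamma[O_j,X]&=q^{-s_j}\beta_j\,\Gamma[v',X].
\end{aligned}\tag{7}$$
Apart from these blocks and their transposes, all blocks between two switches, or between a switch and $X$, are $O(\eta^{3/2})$.

By Lemma 4.1(2) with $r=R$ and by Lemma 4.1(3), it suffices to count walks of length at most $3s/2$. The first line of (7) and the bound on the remaining blocks then follow from (U) and (S2).

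For the second line, let $P$ be a walk of length $t\le1.1s$ that starts with $e$ and ends at $y$. Any walk of length at most $R+t$ from $y$ to $x\in X$ must begin by retracing all of $P$. Otherwise, concatenating it with $P$ and cancelling the backtracking would contradict the freeness of $e$. Conversely, a walk of length at most $R$ from $v$ to $x$ does not start with $e$, so it can be appended to the reverse of $P$. Lemma 4.1(2), with cutoffs $R+t$ and $R$, gives $\Gamma_{xy}=q^{-t}\Gamma_{xv}+O(\eta^{3/2})$. The same holds for $e'$, which proves the claim.

**One switch.** Flipping switch $i$ adds $E_i=\sigma_i-\tau_i$ to the Laplacian. The matrices $\sigma_i$ and $\tau_i$ commute. Let $u_+$ and $u_-$ be their common unit eigenvectors with eigenvalues $(1,-1)$ and $(-1,1)$, each with entry $1/2$ at $a_i$. On these vectors, $E_i$ equals $2$ and $-2$, while $\Delta_i$ equals $1/(q-1)$ and $1/(q+1)$. On their orthogonal complement, $E_i$ vanishes. Hence $I+\Delta_iE_i$ is invertible, and
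$$T_i:=-E_i(I+\Delta_iE_i)^{-1}=-2\,\frac{q-1}{q+1}\,u_+u_+^T+2\,\frac{q+1}{q-1}\,u_-u_-^T.$$
We have $\alpha_i\cdot u_\pm=(q\pm1)/(2q)$. For an open switch, $\beta_i\cdot u_\pm=\mp(q\pm1)/(2q)$, and for a closed switch both signs are reversed. Therefore
$$\alpha_i^TT_i\beta_i=\pm\frac{q^2-1}{q^2}=\pm\frac1{\kappa q}.\tag{8}$$

**All switches.** Let $\Delta,E,T$ be block diagonal with blocks $\Delta_i$, $\xi_iE_i$ and $\xi_iT_i$. Put $W=\Gamma[O,O]-\Delta$. Its entries are $O(\eta)$, so $\|WT\|=O(N\eta)=o(1)$. Also,
$$I+\Gamma[O,O]E=(I-WT)(I+\Delta E).$$
Apply the Woodbury identity on the space of mean-zero vectors. It shows that $G_\xi$ is connected and that
$$\Gamma(G_\xi)=\Gamma+\Gamma[V,O]\,T(I-WT)^{-1}\,\Gamma[O,V].$$
Expanding the inverse gives (6), with
$$w(i_1,\dots,i_r)=\operatorname{tr}\big(Q[X,X]\,\Gamma[X,O_{i_1}]\,T_{i_1}W[O_{i_1},O_{i_2}]\,T_{i_2}\cdots T_{i_r}\Gamma[O_{i_r},X]\big).$$
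Transposition shows that a sequence and its reverse have the same weight.

Call the $r+1$ blocks of $\Gamma$ and $W$ in this product its *links*. Each link is $O(\eta)$. Put $\eta_\ell=q^{-\ell/(j+1)}$, so that $q^{-s_i}=\Theta(\eta_\ell)$ and $\eta^{3/2}\le\eta_\ell\eta^{0.4}$. Every link at a switch of a necklace of length $\ell$ is $O(\eta_\ell)$. An $\ell$-complete sequence has at least $j+1$ such links, and $\eta_\ell^{j+1}=q^{-\ell}$. This proves part 3.

If $r=j$, an $\ell$-complete sequence visits each position once. Either it runs along a single necklace, or one of its links is $O(\eta^{3/2})$. This proves part 2. In the first case, (7) and (8) give the main term
$$\pm\gamma\,\kappa^{j-1}q^{-(\ell-j)}(\kappa q)^{-j}=\pm\gamma\kappa^{-1}q^{-\ell},$$
with error $O(\eta_\ell^j\eta^{3/2})$. This proves part 1. ∎

### 4.4 Cancellation at High Frequencies

**Lemma 4.5.** *For uniformly random $\xi\in\{0,1\}^N$,*
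$$\Pr\big[\operatorname{dist}(dnF(\xi),\mathbb Z)\le n^{-k-25}\big]=O(n^{-k-5}).$$

*Proof.* Write $\chi(t)=\exp(2\pi\mathrm it)$ and $M=\lfloor n^{k+25}/2\rfloor$. The Fejér kernel $\sum_{|h|<M}(1-|h|/M)\chi(ht)$ is nonnegative. It is at least $4M/\pi^2$ when $t$ is within $1/(2M)$ of an integer. So the probability is at most
$$\frac{\pi^2}{4M}\sum_{|h|<M}\big|\mathbb E\,\chi(hdnF)\big|.$$
The terms with $|h|\le n^{20}$ contribute $O(n^{-k-5})$. It suffices to bound each remaining expectation by $O(n^{-k-5})$.

Fix such an $h$. Choose the integer $\ell$ for which
$$\vartheta:=2hdn\,\gamma\kappa^{-1}q^{-\ell}\qquad\text{satisfies}\qquad\frac1{4q}<|\vartheta|\le\frac14 .$$
Since $|\gamma|=\Theta(1)$, we have $q^\ell=\Theta(|h|n)$. Thus $\ell$ lies in the range (4).

Condition on the flips in all necklaces of other lengths. Write the remaining variables as $\xi_{\nu,i}$, where $\nu\le K$ names the necklace and $i\le j$ the position. Group them into $j$ blocks by position, and let $\xi'$ be an independent copy. For $J\subseteq\{1,\dots,j\}$, let $\xi^J$ take the blocks in $J$ from $\xi'$ and the others from $\xi$. Applying Cauchy–Schwarz once per block gives
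$$\big|\mathbb E\,\chi(hdnF)\big|^{2^j}\le\mathbb E\,\chi(hdn\,\partial F),\qquad \partial F=\sum_J(-1)^{|J|}F(\xi^J).\tag{9}$$
The operator $\partial$ annihilates every term of (6) that is not $\ell$-complete. By Lemma 4.4,
$$hdn\,\partial F=\vartheta\sum_{\nu=1}^K\pm\prod_{i=1}^j(\xi_{\nu,i}-\xi'_{\nu,i})+\sum_{r\ge j}\Phi_r,\tag{10}$$
where the signs are fixed and $\Phi_r$ is a real polynomial in $(\xi,\xi')$ of degree at most $r$. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. Then
$$\|\Phi_j\|_1=O(N^j\eta^{0.4}),\qquad\|\Phi_r\|_1=O\big((CN)^r\eta^{r-j}\big)\quad(r>j).$$

Put $\Phi=\sum_r\Phi_r$ and $p=2^j(k+5)$. Recall that $j$ is bounded, $N$ is polylogarithmic and $\eta=n^{-\Theta(1)}$. Hence $\sum_r\|\Phi_r\|_1\le\eta^{1/3}$, and dropping the terms beyond a suitable constant $r$ changes $\Phi$ by $O(n^{-p})$. Taylor expanding the exponential to a suitable constant order gives
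$$\chi(\Phi)=\Psi+O(n^{-p}),$$
where $\Psi$ is a polynomial of bounded degree with $\|\Psi\|_1\le\exp(2\pi\eta^{1/3})\le2$.

Substitute this and (10) into (9), and consider one monomial of $\Psi$. It involves $O(1)$ necklaces. By independence, every other necklace contributes the factor
$$\mathbb E\,\chi\Big(\pm\vartheta\prod_{i=1}^j(\xi_{\nu,i}-\xi'_{\nu,i})\Big)=1-2^{-j}(1-\cos2\pi\vartheta)\in[0,1-c],$$
for a constant $c>0$. The right side of (9) is therefore at most $2(1-c)^{K-O(1)}+O(n^{-p})=O(n^{-p})$. Taking $2^j$-th roots and averaging over the conditioning completes the proof. ∎

### 4.5 From Random Flips to Random Graphs

*Proof of Theorem 3.4.* Fix a $k$-form $Q$ and two ordered pairs of nodes $e,e'$. Let $\mathcal B$ be the set of typical graphs in which $e$ and $e'$ are free arcs, $|\gamma|\ge c_2$, and $dn\langle Q,\Gamma\rangle$ is within $n^{-k-25}$ of an integer.

We count triples consisting of a graph $G\in\mathcal B$, an assignment of states, and an admissible system of $G$ in those states. By Lemma 4.3, there are at least $|\mathcal B|\,2^NZ/2$ triples.

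Map each triple to the graph and system obtained by opening all of its closed switches. The image is a graph in $\Omega_n$ together with a system whose switches are all open. The count (5) does not require typicality, so there are at most $|\Omega_n|Z$ images.

Triples with a common image are determined by their states. If we fix one of them, the graphs of the others are among its flips $G_\xi$, with a different $\xi$ for each triple. By Lemma 4.5, each image has $O(2^Nn^{-k-5})$ preimages. Hence
$$|\mathcal B|=O(n^{-k-5})\,|\Omega_n|.$$

There are $O(n^k)$ choices of $Q$ and at most $n^4$ choices of $e,e'$. By Lemma 4.2, every typical graph that violates the theorem lies in one of the corresponding sets $\mathcal B$. These graphs form an $O(1/n)$ fraction of $\Omega_n$. Lemma 3.2 accounts for the atypical graphs. ∎

## 5 Conclusions

On almost every regular graph of fixed degree, affinity features close the whole gap between 1-WL and isomorphism. They also reduce the required number of steps from logarithmic to at most one. These are statements about expressive power, and we make no claim about learnability. The exponent in our precision bound is not optimized.

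Two questions remain open. We do not know whether the multiset of edge resistances alone identifies almost every cubic graph, which would remove the single step in Theorem 3.6(b). It would also be interesting to extend the argument to other 1-WL classes, such as random lifts of a fixed graph.

## A Omitted Proofs

### Proof of Lemma 3.2

Friedman's theorem [21] states that, for fixed $d\geq 3$ and $\epsilon>0$, all nontrivial eigenvalues of almost every graph in $\Omega_n$ have modulus at most $2\sqrt q+\epsilon$. This gives (T1).

The configuration model produces a simple graph with probability bounded away from zero [15]. It follows that any given $t\le dn/4$ edges are all present in a uniform graph from $\Omega_n$ with probability
$$O\big((2d/n)^t\big).\tag{11}$$
A graph with more edges than nodes contains a path together with two further edges, each joining an end of the path to a node of the path. There are at most $t^2n^t$ such configurations on $t$ nodes. Their expected number over all $t\le c_0\log n$ is $O\big(\sum_t t^2(2d)^{t+1}/n\big)=o(1)$. This gives (T2). ∎

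### Proof of Lemma 3.5

Let $I$ be the set of nodes within distance $k$ of the support. For a set $U$, write $\partial U$ for its set of boundary edges. Property (T2) has two consequences for every nonempty $U\subseteq I$.

First, $|\partial U|\ge d$. This is clear for $|U|\le2$, and otherwise $|\partial U|\ge(d-2)|U|\ge d$.

Second, some node outside $U$ has exactly one neighbor in $U$. Otherwise, $U$ and its neighbors would span a graph of minimum degree at least two with a node of degree $d$. That graph would have more edges than nodes.

Now let $D\ne0$ be an integer vector of sum zero that is orthogonal to $\mathcal H$. Then $D=L\lambda$ for some $\lambda\neq0$ supported on $I$. The vector $\lambda$ is integral: otherwise, the second consequence, applied to the set where $\lambda$ is not an integer, gives a non-integer entry of $L\lambda$.

Choose a sign so that $\pm\lambda$ has a positive maximum, and let $U\subseteq I$ be the set where it is attained. Then
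$$\pm\sum_{u\in U}D_u=\pm\sum_{u\in U,\ w\notin U,\ u\sim w}(\lambda_u-\lambda_w)\ \ge\ |\partial U|\ \ge\ d.\tag{12}$$
In particular, $\|D\|_1\ge2d\ge6$.

A real vector space is not a finite union of proper subspaces. So there is $g\in\mathcal H$ with $D\cdot g\ne0$ for every nonzero integer vector $D$ of sum zero with $\|D\|_1\le4$. In particular, the entries of $g$ are distinct.

Form 1 factors as $(f_u-f_v+f_x-f_y)(f_u-f_v-f_x+f_y)$, so it is nonzero at $g$. Form 2 is nonzero at $g$ plus a suitable constant, and constants belong to $\mathcal H$.

For form 3, let $S$ be a nonempty set of at most $d$ arcs for which the form vanishes on $\mathcal H$. We show that $S$ is an in-star. Comparing $f$ with $f+\mathbf 1$ shows that $D=\sum_{(u,v)\in S}(\mathbf 1_v-\mathbf 1_u)$ is orthogonal to $\mathcal H$.

If $D=0$, the form equals $\sum_{(u,v)\in S}(f_v-f_u)^2$, which is positive at $g$. So $D\ne0$, and (12) applies. The sum $\sum_{u\in U}D_u$ is the number of arcs of $S$ entering $U$ minus the number leaving it. Hence $|\partial U|=d$, and $S$ consists either of all arcs entering $U$ or of all arcs leaving $U$.

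Let $\mathcal E_{\rm in}$ and $\mathcal E_\partial$ be the sums of $(g_x-g_y)^2$ over the edges inside $U$ and over $\partial U$. Since $Lg$ vanishes on $U$,
$$0=\sum_{v\in U}g_v(Lg)_v=\mathcal E_{\rm in}+\sum_{(u,v)\text{ entering }U}g_v(g_v-g_u).$$
For the leaving arcs, the value of the form at $g$ is therefore $2(\mathcal E_{\rm in}+\mathcal E_\partial)>0$, which is excluded. For the entering arcs, it is $-2\mathcal E_{\rm in}$. This vanishes only if $U$ spans no edge. Then $|\partial U|=d$ forces $|U|=1$, so $S$ is an in-star. ∎

### Proof of Lemma 4.1

(1) We use the standard decomposition of $\mathsf B$; see [22]. Take an orthonormal basis of adjacency eigenvectors. For each eigenvector $\phi$, with eigenvalue $\mu$, define functions on arcs by $\phi^+(u,v)=\phi(v)$ and $\phi^-(u,v)=\phi(u)$. Then
$$\mathsf B\phi^+=\mu\phi^+-\phi^-,\qquad\mathsf B\phi^-=q\phi^+.$$
Different eigenvectors give mutually orthogonal invariant subspaces. For nonconstant $\phi$, the basis $\phi^+,\phi^-$ is uniformly well conditioned, since $\|\phi^\pm\|^2=d$ and $\langle\phi^+,\phi^-\rangle=\mu$. By (T1), the roots of $x^2-\mu x+q$ have modulus at most $q^{0.505}$. So $\mathsf B^t$ has norm $O((t+1)q^{0.505t})$ on each such plane.

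On the orthogonal complement of all these subspaces, $\mathsf B$ is minus the reversal of arcs, which has norm one. This proves the bound for $\mathsf B^t$. For $t\geq1$, the matrix $A_t$ is obtained from $\mathsf B^{t-1}$ by summing over the first and last arcs, so the bound for $A_t$ follows.

(2) Let $A$ be the adjacency matrix. We have $A_0=I$, $A_1=A$, $A_2=A^2-dI$, and $A_{t+1}=AA_t-qA_{t-1}$ for $t\ge2$. Hence
$$(I-xA+qx^2I)\sum_{t\ge0}x^tA_t=(1-x^2)I.$$
By part 1, the series converges at $x=1/q$ on vectors of mean zero. Therefore
$$\Gamma=\kappa\sum_{t\ge0}q^{-t}A_t\big(I-\tfrac1n\mathbf 1\mathbf 1^T\big).$$
The terms with $t>r$ contribute $O(q^{-0.49r})$. In each other term, the projection changes every entry by $O(1/n)$.

(3) Suppose that a ball of radius $R$ has two edges outside a breadth-first search tree. The tree paths to their endpoints cover at most $4R+1$ nodes, and these span more edges than nodes. This contradicts (T2), so the ball has at most one cycle.

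In a tree, there is only one walk between two nodes. With one cycle, a walk is determined by its endpoints, its length, and the direction in which it goes around the cycle. Thus $A_t(x,y)\le2$ for $t\leq R$. ∎

### Proof of Lemma 4.2

Call a node *blocked* if none of its outgoing arcs is free. Suppose that there are $k+1$ blocked nodes. For each of their outgoing arcs, choose a walk of length at most $2R$ that starts with it and ends in $X$.

The union of these walks has at most $(k+1)(2dR+1)$ nodes. In this union, the chosen blocked nodes have degree $d\ge3$, and only nodes of $X$ can have degree one. Since $|X|\le k$, the average degree exceeds two, contradicting (T2). So at most $k$ nodes are blocked.

Choose $\rho\in\{0,\dots,k\}$ such that the set $S$ of nodes at distance exactly $\rho$ from $X$ contains no blocked node. Let $Y$ be the set of nodes at distance at most $\rho$ from $X$. Every neighbor of $Y\setminus S$ lies in $Y$.

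Since $Q$ is not locally trivial, there is a unit vector $f\in\mathbb R^Y$ with $Lf=0$ on $Y\setminus S$ and $f^TQf\ne0$. There are only finitely many isomorphism types of $(G[Y],S,Q)$. We may therefore choose $f$ with $|f^TQf|\ge c$, for a constant $c=c(d,k)>0$.

We have $\Gamma\succeq\frac1{2d}(I-\frac1n\mathbf 1\mathbf 1^T)$ and $|Y|=O(1)$, so $\Gamma[Y,Y]\succeq\frac1{4d}I$. Thus $f$ is the restriction to $Y$ of $\Gamma\mu$, for some $\mu$ supported on $Y$ with $\|\mu\|\le4d$. For $u\in Y\setminus S$,
$$0=(L\Gamma\mu)_u=\mu_u-\tfrac1n\mathbf 1^T\mu,$$
so $\mu_u=O(1/n)$. It follows that
$$f^TQf=\sum_{v,v'\in S}\mu_v\mu_{v'}(\Gamma Q\Gamma)_{vv'}+O(1/n).$$
Hence $|(\Gamma Q\Gamma)_{vv'}|$ is at least a positive constant for some $v,v'\in S$. Neither node is blocked, so each is the tail of a free arc. ∎

### Proof of Lemma 4.3

By (3) and (5), the total number of systems in the given states is $(1+o(1))Z$. We show that a uniformly random one is admissible with probability $1-o(1)$.

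Its pieces are independent. An unanchored piece is a random walk from a uniform arc, so each of its nodes is uniform. A piece with one anchored end is a random walk from $e$ or $e'$.

Each condition to be checked involves at most two ports. On a piece with two anchored ends, these ports cut it into at most three parts. Discard the longest part, which has at least $6\log_qn$ steps. By (3), the joint law of the remaining ends is within a factor of two of that of independent walks from $e$ and $e'$. At the cost of a constant factor, we may therefore assume that each piece has at most one anchored end.

*Condition (S1).* Each port is distributed as the end of a random walk with at least $s$ steps. Condition on the first arc of its last $s$ steps. By Lemma 4.1(3), the port then equals any given node with probability $O(q^{-s})$.

Any cycle that could violate (S1) lies within distance $3.25s\le R$ of the tail of that arc. So there is at most one such cycle. There are $O(sq^{3s/4})$ nodes within distance $3s/4$ of it. The probability of a violation is $O(s\eta^{1/4})$.

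*Condition (S2).* Let $x,y$ be independent random nodes, and let $\mu,\nu$ be their distributions minus the uniform distribution. Counting walks between them and using Lemma 4.1(1),
$$\Pr[\operatorname{dist}(x,y)\le3s/2]=O\big(q^{1.5s}/n+q^{0.765s}\|\mu\|\,\|\nu\|\big).\tag{13}$$
If $x$ is the end of a random walk of $t_x$ steps with a fixed first arc, then $\|\mu\|=O(q^{-0.49t_x})$. The same bound holds for a fixed node, with $t_x=0$. So (13) is $O(\eta^{0.2})$ if $t_x+t_y\ge2s$ or if one of the nodes is uniform. This covers all three cases of (S2):

- A port not linked to $X$ is uniform or at least $2s$ steps from its anchor, and the nodes of $X$ are fixed.
- Ports on different pieces are independent. Each is uniform or at least $s$ steps from its anchor.
- Unlinked ports on the same piece are at least $2s$ steps apart. We condition on the earlier one and on the arc leaving it.

There are $O(N^2)$ conditions in all. Each fails with probability $O(\eta^{0.2})$, and $N^2\eta^{0.2}=o(1)$. ∎

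## B Comparison: Affinity Measures vs. Local Features

*Proof of Theorem 3.7.* (1) The output of the network is determined by the multiset of isomorphism types of the rooted balls of radius $2r+2$. A ball that is not a tree contains a cycle of length at most $4r+5$. By (11), the expected number of such balls is $O\big((2d)^{4r+5}d^{2r+3}\big)$.

Choose $c$ so small that this expectation and the size of every ball are at most $n^{0.1}$. Almost every graph then has at most $\sqrt n$ balls that are not trees. All balls that are trees have the same type. So these graphs give at most $\exp(O(n^{0.6}\log n))$ different multisets.

Each multiset accounts for at most one identified isomorphism class, and each class has at most $n!$ members. Since $|\Omega_n|=n^{dn/2}e^{O(n)}$ [15] and $d\ge3$, the identified graphs form an $o(1)$ fraction of $\Omega_n$.

(2) In (1), replace $\Gamma$ by $\kappa\sum_{t\le r}q^{-t}A_t$. The resulting node and arc features are $r$-local. By Lemma 4.1(2), each entry of $\Gamma$ changes by $n^{-\Omega(1)}$. The bound for hitting times follows because $H_{\max}\ge n-1$, by (2). ∎
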